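\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{A short convergence proof for nonconvex three-operator splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davis--Yin splitting (DYS) minimizes sums of three possibly nonconvex functions, such as those found in sparse and low rank recovery. Bian and Zhang showed that, for step sizes below an explicit threshold, a DYS sequence with a cluster point has finite length and converges to a stationary point, provided that a certain energy function is a Kurdyka--\L ojasiewicz (KL) function. We give a short, self-contained proof of this theorem. The energy is the objective plus a second-order remainder, so the objective inherits its KL property, and the energy never has to be differentiated at the iterates. Descent follows from one three-point identity, and convergence from the monotonicity of one scalar sequence. The proof covers the full range of step sizes and every desingularizing function. It also dispenses with the second derivatives that the original proof uses but the theorem does not assume.
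\end{abstract}

\section{Introduction}

Models for recovering a sparse signal or a low rank matrix often combine a data term, a nonsmooth penalty and a smooth correction. They lead to the problem
\begin{equation}\label{model}
\min_{x\in\R^n}\ \Phi(x):=F(x)+G(x)+H(x),
\end{equation}
in which $F$ and $H$ have Lipschitz gradients, $G$ is lower semicontinuous, and no term has to be convex. The splitting method of Davis and Yin \cite{DY}, recalled in Algorithm~\ref{alg}, handles the three terms one at a time. It contains Douglas--Rachford splitting (DRS, $H=0$) and forward-backward splitting ($F=0$).

\begin{algorithm}[htbp]
\caption{Davis--Yin splitting}\label{alg}
Given $\gamma>0$ and $x^0\in\R^n$, compute for $t=1,2,\dots$
\begin{subequations}
\begin{align}
y^{t}&\in\argmin_y\Big\{F(y)+\frac1{2\gamma}\|y-x^{t-1}\|^2\Big\},\label{algy}\\
z^{t}&\in\argmin_z\Big\{G(z)+\frac1{2\gamma}\big\|z-\big(2y^{t}-\gamma\nabla H(y^{t})-x^{t-1}\big)\big\|^2\Big\},\label{algz}\\
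x^{t}&=x^{t-1}+z^{t}-y^{t}.\label{algx}
\end{align}
\end{subequations}
\end{algorithm}

The nonconvex theory of DYS grew out of that of DRS. In \cite{LP}, Li and Pong proved convergence of DRS by applying the Kurdyka--\L ojasiewicz (KL) inequality to a merit function. In \cite{TP}, Themelis and Patrinos shortened and sharpened the descent analysis by means of an envelope, and in \cite{LY}, Liu and Yin constructed an envelope for DYS. In \cite{BZ}, Bian and Zhang introduced an energy function $\Theta_\gamma(x,y,z)$ for DYS. Their main theorem \cite[Theorem~3.7]{BZ} gives convergence of the whole sequence when $\Theta_\gamma$ is a KL function. Its proof has three parts: a long expansion of squares that yields descent, a bound on $\partial\Theta_\gamma$ at the iterates, and an induction that traps the iterates near a cluster point. Because $\Theta_\gamma$ contains $\nabla H$, the second part \cite[Lemma~B.1]{BZ} assumes that $H$ is twice continuously differentiable, which is not a hypothesis of the theorem.

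Later papers enlarged the class of methods and the range of step sizes. In \cite{WHZ}, Wu, Huang and Zeng treated extrapolated DYS with an extension of $\Theta_\gamma$ and the uniformized KL property of \cite{BST}. In \cite{DPT}, Dao, Pham and Tung improved the descent constant and obtained full convergence under a KL assumption on an auxiliary function. In \cite{ALT}, Alcantara, Lee and Takeda used the envelope to prove subsequential convergence for still larger steps. In \cite{RG}, Roy and Gautam used it for an accelerated method with semialgebraic data and weakly convex $G$. The shortest proof that we can assemble from this literature replaces the first part of \cite{BZ} by the envelope argument. It still needs a subgradient bound for a merit function in several blocks of variables, followed by the induction of \cite{ABS} or the uniformization of \cite{BST}. The proof given here needs neither. It consists of three steps.

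\smallskip
1. We write $\Theta_\gamma$ as $\Phi(z)$ plus a remainder which, at the iterates, is a single Bregman distance. Descent then takes one application of the three-point identity.

2. The remainder vanishes to second order on a copy of $\R^n$ inside $\R^{3n}$. Restricting the KL inequality of $\Theta_\gamma$ to this set gives the KL inequality of $\Phi$. The only subgradient needed at an iterate is then the one supplied by \eqref{algz}, and no Hessian appears.

3. We absorb the difference between energy and objective by adding a square root to the desingularizing function. A truncated distance to the cluster point, plus the desingularized energy, is then nonincreasing, and convergence follows.

\smallskip
Several ingredients are borrowed. Step 1 is the envelope argument of \cite{TP,ALT}, written with the observation of Ahookhosh, Themelis and Patrinos \cite{ATP} that a forward-backward step is a Bregman proximal step. The constant it produces is that of \cite[Lemma~3.6]{DPT}. The square root in Step 3 is an elementary counterpart of the KL calculus for sums with a quadratic in \cite{LPcalc,WW}, and the truncated distance repackages the classical trapping argument \cite{AMA,ABS}. Using the KL property of the objective when the objective does not decrease also has precedents, for example \cite{QTPQ,QMLM} and, for ADMM with a KL exponent, \cite{ADMM}. Our contribution is the reduction in Step 2 and the short proof obtained by combining it with these ideas.

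Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:convergence} states the results. An example follows in Section~\ref{sec:example} and a summary in Section~\ref{sec:conclude}. The proofs are in Appendices~\ref{app1} and~\ref{app2}.

\section{Notation and preliminaries}\label{sec:notation}

Let $f:\R^m\to(-\infty,\infty]$ be proper and lower semicontinuous, and let $f(x)<\infty$. We write $v\in\hat\partial f(x)$ if
\[
f(u)\ge f(x)+\langle v,u-x\rangle+o(\|u-x\|)\qquad\text{as }u\to x.
\]
The limiting subdifferential $\partial f(x)$ consists of all limits of vectors $v^k\in\hat\partial f(x^k)$ with $x^k\to x$ and $f(x^k)\to f(x)$. The set of points where it is nonempty is denoted by $\dom\partial f$. We use two standard rules \cite[Exercise~8.8 and Theorem~10.1]{RW}: $\partial(f+g)=\partial f+\nabla g$ if $g$ is $C^1$, and $0\in\partial f(x)$ if $x$ minimizes $f$.

For a differentiable function $f$, convex or not, the Bregman distance is
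\[
D_f(u,y):=f(u)-f(y)-\langle\nabla f(y),u-y\rangle .
\]
Substituting this definition verifies the three-point identity \cite{CT}
\begin{equation}\label{three}
D_f(u,y)-D_f(u,y')=D_f(y',y)+\langle\nabla f(y')-\nabla f(y),\,u-y'\rangle .
\end{equation}
If $\nabla f$ is $\kappa$-Lipschitz, integration along the segment from $y$ to $u$ gives
\begin{equation}\label{taylor}
|D_f(u,y)|\le\frac\kappa2\|u-y\|^2 .
\end{equation}

\begin{definition}[KL property \cite{ABRS}]\label{KL}
We say that $f$ has the KL property at $x^*\in\dom\partial f$ if there are $\eta\in(0,\infty]$, a neighborhood $U$ of $x^*$, and a continuous concave $\varphi:[0,\eta)\to[0,\infty)$, with $\varphi(0)=0$ and with a continuous positive derivative on $(0,\eta)$, such that
\begin{equation}\label{KLineq}
\varphi'\big(f(x)-f(x^*)\big)\dist(0,\partial f(x))\ge1
\quad\text{whenever } x\in U \text{ and } 0<f(x)-f(x^*)<\eta .
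\end{equation}
A KL function is one that has this property throughout $\dom\partial f$.
\end{definition}

\section{Convergence analysis}\label{sec:convergence}

We work under the hypotheses of \cite{BZ}.

\begin{assumption}\label{ass}
There are constants $L,\beta>0$ and $l\in\R$ such that:
\begin{itemize}
\item[(a1)] $\nabla F$ is $L$-Lipschitz and $F+\frac l2\|\cdot\|^2$ is convex;
\item[(a2)] $G$ is proper and lower semicontinuous, and its proximal subproblems have solutions;
\item[(a3)] $\nabla H$ is $\beta$-Lipschitz.
\end{itemize}
\end{assumption}

\begin{remark}\label{rem-l}
The choice $l=L$ is always available, and negative values of $l$ are allowed. In every case $-\frac l2\|u-y\|^2\le D_F(u,y)\le\frac L2\|u-y\|^2$, so $l+L\ge0$.
\end{remark}

From now on, $\{(x^t,y^t,z^t)\}_{t\ge1}$ is any sequence produced by Algorithm~\ref{alg}. The optimality condition of \eqref{algy} and the update \eqref{algx} give
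\begin{equation}\label{opt}
x^{t-1}=y^t+\gamma\nabla F(y^t),\qquad x^t=z^t+\gamma\nabla F(y^t).
\end{equation}
Put $d_t:=\|y^{t+1}-y^t\|$ and $r_t:=\|z^t-y^t\|$. By \eqref{algx} and the first relation in \eqref{opt},
\begin{equation}\label{res}
r_t=\|x^t-x^{t-1}\|\le(1+\gamma L)\,d_t .
\end{equation}

The energy function of Bian and Zhang is
\begin{equation}\label{energy}
\begin{aligned}
\Theta_\gamma(x,y,z):={}&F(y)+G(z)+H(y)+\frac1{2\gamma}\|2y-z-x-\gamma\nabla H(y)\|^2\\
&-\frac1{2\gamma}\|x-y+\gamma\nabla H(y)\|^2-\frac1\gamma\|y-z\|^2 .
\end{aligned}
\end{equation}
We abbreviate $\Theta_t:=\Theta_\gamma(x^t,y^t,z^t)$, which is finite by \eqref{algz}, and set
\[
K:=\frac1{2\gamma}\|\cdot\|^2-F-H,\qquad M:=\frac1\gamma+L+\beta ,
\]
so that $\nabla K$ is $M$-Lipschitz. The first lemma relates the energy to the objective.

\begin{lemma}\label{repr}
Under Assumption~\ref{ass}, for all $x,y,z\in\R^n$,
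\begin{equation}\label{split}
\Theta_\gamma(x,y,z)=\Phi(z)+D_K(z,y)+\frac1\gamma\big\langle x-z-\gamma\nabla F(y),\,z-y\big\rangle ,
\end{equation}
and for all $t\ge1$,
\begin{equation}\label{min}
\Theta_t=\Phi(z^t)+D_K(z^t,y^t)=\min_u\big\{\Phi(u)+D_K(u,y^t)\big\}.
\end{equation}
\end{lemma}

Testing the minimum for $\Theta_{t+1}$ with $u=z^t$ leads to descent.

\begin{lemma}\label{decrease}
Under Assumption~\ref{ass}, for all $t\ge1$,
\begin{equation}\label{desc}
\Theta_t-\Theta_{t+1}\ge\Lambda_0(\gamma)\,d_t^2,
\qquad\text{where}\quad
\Lambda_0(\gamma):=\frac1{2\gamma}-\frac{l+\beta}2-\gamma L(L+\beta).
\end{equation}
\end{lemma}

\begin{remark}\label{rem-step}
The step size condition in \cite{BZ} is $\Lambda(\gamma)>0$, with
\[
\Lambda(\gamma):=\frac12\Big(\frac1\gamma-l\Big)-\beta-\Big(\frac1\gamma+\frac\beta2\Big)\big[-1+2\gamma l+(1+\gamma L)^2\big].
\]
The square bracket equals $2\gamma(l+L)+\gamma^2L^2$. Hence, by Remark~\ref{rem-l},
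\[
\Lambda_0(\gamma)-\Lambda(\gamma)=(2+\gamma\beta)(l+L)+\frac\beta2(1-\gamma L)^2\ge0 .
\]
Every step size admitted in \cite{BZ} therefore satisfies $\Lambda_0(\gamma)>0$.
\end{remark}

The following criterion guarantees a cluster point (compare \cite[Theorem~3.5]{BZ} and \cite{DPT}). The proof of the main theorem does not use it.

\begin{theorem}\label{bounded}
Suppose that Assumption~\ref{ass} holds, $\Lambda_0(\gamma)>0$, and $\Phi(x)\to\infty$ as $\|x\|\to\infty$. Then $\{(x^t,y^t,z^t)\}$ is bounded.
\end{theorem}

Appendix~\ref{app1} contains the proofs of these three statements. We next describe the cluster points, for which no KL assumption is required.

\begin{theorem}[Subsequential convergence]\label{cluster}
Suppose that Assumption~\ref{ass} holds, $\Lambda_0(\gamma)>0$, and $(x^*,y^*,z^*)$ is a cluster point of the sequence. Then:
\begin{itemize}
\item[(i)] $d_t\to0$, $r_t\to0$ and $y^*=z^*$;
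\item[(ii)] $\Theta_t$ decreases to the finite value $\Phi(z^*)=\Theta_\gamma(x^*,y^*,z^*)$;
\item[(iii)] $0\in\partial\Phi(z^*)=\nabla F(z^*)+\partial G(z^*)+\nabla H(z^*)$.
\end{itemize}
\end{theorem}

We can now state the main theorem. By Remark~\ref{rem-step}, it contains \cite[Theorem~3.7]{BZ}.

\begin{theorem}[Convergence of the whole sequence]\label{whole}
Suppose that Assumption~\ref{ass} holds, $\Lambda_0(\gamma)>0$, and the sequence has a cluster point $(x^*,y^*,z^*)$. Suppose also that $\Theta_\gamma$ is a KL function, or just that $\Phi$ has the KL property at $z^*$. Then:
\begin{itemize}
\item[(i)] $\lim_{t\to\infty}\Theta_t$ exists and is the value of $\Theta_\gamma$ at every cluster point;
\item[(ii)] $\displaystyle\sum_{t\ge1}\big(\|x^{t+1}-x^t\|+\|y^{t+1}-y^t\|+\|z^{t+1}-z^t\|\big)<\infty$.
\end{itemize}
In particular, $(x^t,y^t,z^t)\to(x^*,y^*,z^*)$, and $y^*=z^*$ is a stationary point of \eqref{model}.
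\end{theorem}

The same proof yields rates of the form given in \cite[Theorem~3.8(ii),(iii)]{BZ}. Here the exponent refers to $\Phi$ or $\Theta_\gamma$, and not to the individual summands.

\begin{theorem}[Convergence rate]\label{rate}
In Theorem~\ref{whole}, suppose that the KL property of $\Phi$ at $z^*$, or of $\Theta_\gamma$ at $(x^*,y^*,z^*)$, holds with $\varphi(s)=cs^{1-\theta}$, where $c>0$ and $0<\theta<1$. Then $\dist(0,\partial\Phi(z^t))$ is
\begin{itemize}
\item[(i)] $O(\omega^t)$ for some $\omega\in(0,1)$, if $\theta\le\frac12$;
\item[(ii)] $O(t^{-1/(4\theta-2)})$, if $\theta>\frac12$.
\end{itemize}
\end{theorem}

These three theorems are proved in Appendix~\ref{app2}.

\section{An example}\label{sec:example}

Smooth terms without second derivatives are natural in sparse recovery. For $\mu>0$, let $h_\mu$ be the Huber function, equal to $s^2/(2\mu)$ for $|s|\le\mu$ and to $|s|-\mu/2$ otherwise. Given $A\ne0$ and $0<\alpha<\lambda$, take
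\[
F(x)=\tfrac12\|Ax-b\|^2,\qquad G(x)=\lambda\|x\|_1,\qquad H(x)=-\alpha\sum_{i=1}^n h_\mu(x_i).
\]
The term $H$ reduces the penalty on large entries. It is not twice differentiable where some $|x_i|$ equals $\mu$, so \cite[Lemma~B.1]{BZ} does not apply. However, Assumption~\ref{ass} holds with $L=\|A\|^2$, $l=0$ and $\beta=\alpha/\mu$. Moreover $\Phi(x)\ge(\lambda-\alpha)\|x\|_1$, and $\Phi$ is continuous and semialgebraic, hence a KL function \cite{ABRS}. By Theorems~\ref{bounded} and~\ref{whole}, DYS converges from every starting point when $\gamma\beta+2\gamma^2L(L+\beta)<1$.

\section{Concluding remarks}\label{sec:conclude}

We have proved the convergence theorem of Bian and Zhang under its stated hypotheses, using only the elementary facts of Section~\ref{sec:notation}. The simplification comes from separating the two roles of the energy function. It still measures descent, but the KL inequality is applied to the objective, whose subgradients the algorithm provides. We have not tried to optimize the step size; larger ranges for subsequential convergence can be found in \cite{ALT}.

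\appendix

\section{Proofs of Lemma~\ref{repr}, Lemma~\ref{decrease} and Theorem~\ref{bounded}}\label{app1}

\begin{proof}[Proof of Lemma~\ref{repr}]
Let $S:=F+H$. By the definition of $K$,
\begin{equation}\label{fb}
\Phi(z)+D_K(z,y)=G(z)+S(y)+\langle\nabla S(y),z-y\rangle+\frac1{2\gamma}\|z-y\|^2 .
\end{equation}
Put $e:=z-y$, $p:=x-z-\gamma\nabla F(y)$ and $b:=x-y+\gamma\nabla H(y)=\gamma\nabla S(y)+e+p$. The three squared terms in \eqref{energy} add up to
\[
\frac{\|b+e\|^2-\|b\|^2-2\|e\|^2}{2\gamma}
=\langle\nabla S(y),e\rangle+\frac1{2\gamma}\|e\|^2+\frac1\gamma\langle p,e\rangle ,
\]
which proves \eqref{split}. At the iterates, \eqref{opt} gives $p=0$ and shows that the center of the proximal step \eqref{algz} is $y^t-\gamma\nabla S(y^t)$. The function of $z$ minimized in \eqref{algz} thus differs by a constant from \eqref{fb} with $y=y^t$. This proves \eqref{min}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{decrease}]
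Write $y=y^t$, $y'=y^{t+1}$, $\delta_F=\nabla F(y')-\nabla F(y)$ and $\delta_H=\nabla H(y')-\nabla H(y)$. The two expressions for $x^t$ provided by \eqref{opt} give $z^t-y'=\gamma\delta_F$. By \eqref{min} and \eqref{three},
\begin{align*}
\Theta_t-\Theta_{t+1}
&\ge D_K(z^t,y)-D_K(z^t,y')\\
&=D_K(y',y)+\langle y'-y,\delta_F\rangle-\gamma\langle\delta_F+\delta_H,\delta_F\rangle\\
&=\frac{d_t^2}{2\gamma}+D_F(y,y')-D_H(y',y)-\gamma\langle\delta_F+\delta_H,\delta_F\rangle ,
\end{align*}
where the last line uses $\langle y'-y,\delta_F\rangle=D_F(y',y)+D_F(y,y')$. The last three terms, with their signs, are at least $-\frac l2d_t^2$, $-\frac\beta2d_t^2$ and $-\gamma L(L+\beta)d_t^2$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{bounded}]
Let $\sigma:=1/\gamma-L-\beta$. From $l\ge-L$ we get $0<2\Lambda_0(\gamma)\le(1+2\gamma L)\sigma$, so $\sigma>0$. By \eqref{taylor}, \eqref{min} and \eqref{desc}, $\Phi(z^t)+\frac\sigma2r_t^2\le\Theta_t\le\Theta_1$. As $\Phi$ is coercive and lower semicontinuous, it is bounded below, and so $\{z^t\}$ and $\{r_t\}$ are bounded. Then $\{y^t\}$ is bounded, and so is $\{x^t\}$ by \eqref{opt}.
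\end{proof}

\section{Proofs of Theorems~\ref{cluster}, \ref{whole} and \ref{rate}}\label{app2}

\begin{proof}[Proof of Theorem~\ref{cluster}]
By \eqref{desc}, $\Theta_t$ decreases to some $\Theta^*\in[-\infty,\infty)$. Pass to the limit in \eqref{min} along a subsequence tending to $(x^*,y^*,z^*)$. Since $\Phi$ is lower semicontinuous and $D_K$ is continuous,
\begin{equation}\label{limit}
\Phi(z^*)+D_K(z^*,y^*)\le\Theta^*\le\Phi(u)+D_K(u,y^*)\qquad\text{for all }u .
\end{equation}
In particular $\Theta^*$ is finite. Thus $d_t\to0$ by \eqref{desc}, $r_t\to0$ by \eqref{res}, and $y^*=z^*$. Taking $u=z^*$ gives $\Theta^*=\Phi(z^*)$, which equals $\Theta_\gamma(x^*,y^*,z^*)$ by \eqref{split}. Finally, \eqref{limit} says that $z^*$ minimizes $\Phi+D_K(\cdot,z^*)$. The second summand has zero gradient at $z^*$, so $0\in\partial\Phi(z^*)$.
\end{proof}

The next lemma transfers the KL property from the energy to the objective. Define the continuous map
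\[
J(z):=(z+\gamma\nabla F(z),\,z,\,z).
\]

\begin{lemma}\label{transfer}
Let Assumption~\ref{ass} hold and let $z^*\in\dom\partial\Phi$. Then $J(z^*)\in\dom\partial\Theta_\gamma$. If $\Theta_\gamma$ has the KL property at $J(z^*)$, then $\Phi$ has it at $z^*$, with the same $\varphi$.
\end{lemma}

\begin{proof}
Fix $u\in\R^n$. The vectors $z-y$ and $x-z-\gamma\nabla F(y)$ are Lipschitz functions of $w=(x,y,z)$, and both vanish at $w=J(u)$. Hence \eqref{split} and \eqref{taylor} give
\[
\Theta_\gamma(w)=\Phi(z)+O\big(\|w-J(u)\|^2\big).
\]
It follows that $\Theta_\gamma(J(u))=\Phi(u)$, and that $v\in\hat\partial\Phi(u)$ implies $(0,0,v)\in\hat\partial\Theta_\gamma(J(u))$. Since $J$ is continuous and $\Theta_\gamma\circ J=\Phi$, taking limits gives the same implication for $\partial$. Therefore
\[
\dist\big(0,\partial\Theta_\gamma(J(u))\big)\le\dist\big(0,\partial\Phi(u)\big)\qquad\text{for all }u .
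\]
This proves the first claim. It also shows that \eqref{KLineq} for $\Theta_\gamma$ on a neighborhood $U$ of $J(z^*)$ implies \eqref{KLineq} for $\Phi$ on the neighborhood $J^{-1}(U)$ of $z^*$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{whole}]
Theorem~\ref{cluster} gives (i) and the stationarity of $y^*=z^*$. By Lemma~\ref{transfer}, $\Phi$ has the KL property at $z^*$ under either hypothesis; let $\eta,U,\varphi$ be as in Definition~\ref{KL}. Put $q_t:=\Theta_t-\Phi(z^*)$, which decreases to $0$, and $a:=\Lambda_0(\gamma)/(1+\gamma L)$. We have
\begin{equation}\label{facts}
q_t-q_{t+1}\ge a\,r_td_t,\qquad
|\Phi(z^t)-\Phi(z^*)-q_t|\le\frac M2r_t^2,\qquad
\dist(0,\partial\Phi(z^t))\le Mr_t .
\end{equation}
The first estimate comes from \eqref{desc} and \eqref{res}, and the second from \eqref{min} and \eqref{taylor}. The third comes from the optimality condition $\nabla K(y^t)-\nabla K(z^t)\in\partial\Phi(z^t)$ in \eqref{min}.

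By \eqref{res} and $\|z^{t+1}-z^t\|\le r_{t+1}+d_t+r_t$, it suffices to prove $\sum_t d_t<\infty$. If some $q_t$ is zero, then \eqref{desc} forces $d_s=0$ for all $s\ge t$. So assume that all $q_t$ are positive. Choose $\rho>0$ such that $U$ contains the ball of radius $2\rho$ about $z^*$, and choose $N$ such that $r_t<\rho$ and $q_t<\eta/2$ for $t\ge N$. On $[0,\eta)$ define
\[
\psi(s):=2M\varphi(s/2)+2\sqrt{Ms},\qquad\text{so that}\qquad
\psi'(s)=M\varphi'(s/2)+\sqrt{M/s}\quad(s>0).
\]
This function is continuous, concave and increasing, and $\psi(0)=0$.

Let $t\ge N$ be an index with $\|y^t-z^*\|<\rho$, so that $z^t\in U$. We claim that
\begin{equation}\label{key}
\psi'(q_t)\,r_t\ge1 .
\end{equation}
If $q_t\le Mr_t^2$, the second term of $\psi'$ already gives this. Otherwise \eqref{facts} shows that $q_t/2<\Phi(z^t)-\Phi(z^*)<3q_t/2<\eta$. Since $\varphi'$ is nonincreasing, \eqref{KLineq} and \eqref{facts} then give $\varphi'(q_t/2)Mr_t\ge1$, and the claim follows. By concavity, for every such $t$,
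\begin{equation}\label{tele}
\psi(q_t)-\psi(q_{t+1})\ge\psi'(q_t)(q_t-q_{t+1})\ge a\,\psi'(q_t)\,r_td_t\ge a\,d_t .
\end{equation}

Now consider
\[
V_t:=a\min\{\rho,\|y^t-z^*\|\}+\psi(q_t),\qquad t\ge N .
\]
If $\|y^t-z^*\|<\rho$, then $V_{t+1}\le V_t$ by \eqref{tele} and the triangle inequality. If not, the first term of $V_t$ has its largest possible value and $\psi(q_{t+1})\le\psi(q_t)$, so again $V_{t+1}\le V_t$. A subsequence of $\{y^t\}$ tends to $z^*$, and along it $V_t\to0$. By monotonicity the whole sequence $V_t$ tends to $0$, and hence $y^t\to z^*$. Thus \eqref{tele} holds for all large $t$, and summing it gives $\sum_td_t<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate}]
By \eqref{opt}, $(x^*,y^*,z^*)=J(z^*)$, so by Lemma~\ref{transfer} the preceding proof applies with the given $\varphi$. From \eqref{res}, \eqref{desc} and \eqref{facts},
\[
r_t^2=O(q_t-q_{t+1}),\qquad \dist(0,\partial\Phi(z^t))=O(\sqrt{q_t}).
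\]
We may assume that all $q_t$ are positive. Let $\nu:=\max\{\theta,\frac12\}$. Then $\psi'(q_t)=O(q_t^{-\nu})$, so \eqref{key} yields $q_t-q_{t+1}\ge\kappa q_t^{2\nu}$ for some $\kappa>0$ and all large $t$. If $\nu=\frac12$, then $q_t$ decays geometrically. Otherwise let $p:=2\theta-1>0$. Convexity of $s\mapsto s^{-p}$ gives, for large $t$,
\[
q_{t+1}^{-p}-q_t^{-p}\ge p\,q_t^{-2\theta}(q_t-q_{t+1})\ge p\kappa ,
\]
and therefore $q_t=O(t^{-1/p})$.
\end{proof}

\end{document}
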